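\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\bfone}{\bm{1}}
\newcommand{\bfA}{\bm{A}}
\newcommand{\bfL}{\bm{L}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfxi}{\bm{\xi}}
\newcommand{\bfDelta}{\bm{\Delta}}

\begin{document}

\title[A binomial proof for the $\delta$-neighborhood test]{A binomial proof
of the limit theorem for the $\delta$-neighborhood test}
\author{Claude}
\date{Autonomous unpublished manuscript}

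\begin{abstract}
Whether a copula lies in a $\delta$-neighborhood of a generalized Pareto
copula can be tested by counting exceedances over $k$ nested thresholds.
\citet{AF13} showed that their test statistic converges to a weighted sum of
$k-1$ independent $\chi^2$-variables. We derive this theorem from the normal
approximation of the binomial distribution. Each count is a binomial thinning
of the one before, so the argument is one-dimensional and no covariances are
computed. The weights come from the addition formula for the sine. The
versions with estimated margins, for vectors as well as for processes, follow
from one short lemma based on Chebyshev's inequality, which also relaxes the
conditions on the subsample.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bfU=(U_1,\dots,U_d)^\T$ be a random vector with uniform margins on
$(0,1)$, so that its distribution function (df) is a copula $C$, and write
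$\bfone=(1,\dots,1)^\T$. By \citet[Corollary 2.2]{ABF12}, $C$ is attracted to
an extreme value distribution precisely when
$C(\bfu)=1-\norm{\bfone-\bfu}_D+o(\norm{\bfone-\bfu}_D)$ as
$\bfu\uparrow\bfone$, for some norm $\norm\cdot_D$. One speaks of a
\emph{generalized Pareto copula} (GPC) if the remainder vanishes near
$\bfone$, and of the \emph{$\delta$-neighborhood} of a GPC, $\delta>0$, if
\begin{equation*}
  C(\bfu)=1-\norm{\bfone-\bfu}_D+O\bigl(\norm{\bfone-\bfu}_D^{1+\delta}\bigr),
  \qquad \bfu\uparrow\bfone.
  \tag{$\delta$-n}\label{eqn:dn}
\end{equation*}
A survey of these notions is given by \citet{FPW19}.

\citet{AF13} introduced a test for \eqref{eqn:dn}. Their main result, Theorem
4.1 there and Theorem~\ref{thm:main} below, gives its limit distribution. They
obtain the joint normal limit of the exceedance counts from Lindeberg's
theorem and the Cram\'er--Wold device. They then compute and factorize the
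covariance matrix, and transform the resulting quadratic form into that of the
discrete Brownian bridge, whose spectrum they take from \citet{AS97} and
\citet{FC97}. Unknown margins are handled by three further lemmas, which rest
on an exponential inequality for order statistics. The test is also treated by
\citet{A15} and \citet{AFF19}. Our numbering and comparisons refer to the 2013
preprint only; we are not aware of a proof along different lines.

The proof given here uses one threshold at a time. Under a GPC, an observation
above the $j$-th threshold also passes the next one with probability
$j/(j+1)$, whatever the norm and the dimension. Given the first $j$ counts, the
next count is therefore binomial, and the de~Moivre--Laplace theorem produces
the $k-1$ independent normal variables of the limit one after the other. In
terms of these variables, the test statistic is the quadratic form of the
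inverse of the second difference matrix, whose eigenvalues take one line to
find. Neither a multivariate central limit theorem nor a quoted spectrum is
needed.

The tools are classical. Writing a multinomial law as a chain of binomial laws
is how \citet{L49} partitioned Pearson's statistic; see also \citet{I49}. In
extreme value statistics, \citet{W16} used the asymptotic independence of
differences of likelihood estimators at consecutive thresholds. The spectrum
of the second difference matrix is standard, and underlies, for instance, the
inequalities of \citet{FTT55}. Our contribution is the observation that these
tools suffice for the theorem at hand.

Section~\ref{sec:known} contains the complete proof of the main theorem.
The rest of the paper recovers its variants: unknown margins in
Section~\ref{sec:unknown}, continuous processes in Section~\ref{sec:paths},
and processes observed on a grid in Section~\ref{sec:grid}.

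\section{A proof based on binomial thinning}\label{sec:vectors}

The test looks at an observation only through its largest component
$W:=\max_{1\le r\le d}U_r$. As $P(W\le 1-u)=C((1-u)\bfone)$, condition
\eqref{eqn:dn} provides $K\ge0$ and $u_0\in(0,1)$ such that
\begin{equation}\label{eqn:tail}
  \abs{P(W>1-u)-\theta u}\le Ku^{1+\delta},\qquad 0<u\le u_0,
\end{equation}
where $\theta:=\norm{\bfone}_D\ge1$. For a GPC we can take $K=0$.

\subsection{Observing the copula itself}\label{sec:known}

Let $W^{(1)},\dots,W^{(n)}$ be the largest components of $n$ independent
copies of $\bfU$. An integer $k\ge2$ is fixed throughout. For $0<c<1$ the
exceedance counts are
\[
  n_j(c):=\#\bigl\{i\le n:\,W^{(i)}>1-c/j\bigr\},\qquad 1\le j\le k,
\]
and the statistic of \citet{AF13} is
\begin{equation}\label{eqn:T}
  T_n(c):=\frac1{\bar y}\sum_{j=1}^k(y_j-\bar y)^2,
  \qquad y_j:=j\,n_j(c),\quad \bar y:=\frac1k\sum_{j=1}^ky_j,
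\end{equation}
with $T_n(c):=0$ if $\bar y=0$. Let $\bfxi=(\xi_1,\dots,\xi_{k-1})^\T$ have
independent components with the standard normal df $\Phi$, and write $\to_D$
for convergence in distribution. Unless stated otherwise, limits are taken as
$n\to\infty$.

\begin{theorem}[Aulbach and Falk]\label{thm:main}
Assume \eqref{eqn:dn}. If $c_n\to0$, $nc_n\to\infty$ and
$nc_n^{1+2\delta}\to0$, then
\[
  T_n(c_n)\to_D Q_k:=\sum_{i=1}^{k-1}\lambda_i\xi_i^2,
  \qquad \lambda_i:=\frac1{4\sin^2\bigl(\frac{i\pi}{2k}\bigr)}.
\]
\end{theorem}

\begin{rem}
We use the de~Moivre--Laplace theorem in the following form: a standardized
binomial $B(N,q)$ variable is asymptotically standard normal if $N\to\infty$
and $q$ tends to a limit in $(0,1)$. The proof is the same as for constant
$q$, the characteristic function being $\bigl(1-t^2/(2N)+O(N^{-3/2})\bigr)^N$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
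Put $n_j:=n_j(c_n)$, $p_j:=P(W>1-c_n/j)$ and $a:=\theta nc_n$. Since
$nc_n^{1+\delta}=o\bigl((nc_n)^{1/2}\bigr)$, we get from \eqref{eqn:tail}
\begin{equation}\label{eqn:means}
  a\to\infty,\qquad j\,np_j=a+o(a^{1/2}),\qquad 1\le j\le k.
\end{equation}
The count $n_j$ has mean $np_j$ and variance at most $np_j$, so Chebyshev's
inequality gives
\begin{equation}\label{eqn:lln}
  j\,n_j/a\to1\quad\text{in probability},\qquad 1\le j\le k.
\end{equation}
We first show that the vector $\bfDelta$ of the differences
\[
  \Delta_j:=a^{-1/2}\bigl((j+1)\,n_{j+1}-j\,n_j\bigr),\qquad 1\le j\le k-1,
\]
converges in distribution to $\bfxi$.

Given which observations exceed each of the first $j$ thresholds, the $n_j$
observations above the $j$-th one pass the next one independently, each with
probability
\[
  q_j:=\frac{p_{j+1}}{p_j}=\frac j{j+1}+o(a^{-1/2}).
\]
Given $n_1,\dots,n_j$, the count $n_{j+1}$ is thus $B(n_j,q_j)$-distributed.
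Along any sequence of values $n_j\sim a/j$, the conditional mean and variance
of $\Delta_j$ satisfy
\[
  \frac{n_j\bigl((j+1)q_j-j\bigr)}{a^{1/2}}\to0,
  \qquad
  \frac{(j+1)^2\,n_j\,q_j(1-q_j)}{a}\to1.
\]
By the de~Moivre--Laplace theorem and \eqref{eqn:lln},
$P(\Delta_j\le x\mid n_1,\dots,n_j)$ therefore tends to $\Phi(x)$ in
probability and, being bounded, in $L^1$. As $\Delta_1,\dots,\Delta_{j-1}$ are
functions of $n_1,\dots,n_j$, it follows that
\[
  P(\Delta_\ell\le x_\ell,\ \ell\le j)
  =\Phi(x_j)\,P(\Delta_\ell\le x_\ell,\ \ell<j)+o(1)
\]
for all real $x_1,\dots,x_j$. Induction on $j$ gives $\bfDelta\to_D\bfxi$.

Now let $\bfL:\R^k\to\R^{k-1}$ be the difference map
$(\bfL\bfy)_j:=y_{j+1}-y_j$, and put $\bfA:=\bfL\bfL^\T$. The map $\bfL$ is
onto and its kernel consists of the constant vectors. Hence
$\bfL^\T\bfA^{-1}\bfL$, the orthogonal projection onto $(\ker\bfL)^\perp$, is
the map $\bfy\mapsto\bfy-\bar y\bfone$. Since $\bar y/a\to1$ in probability by
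\eqref{eqn:lln}, we have $\bar y>0$ with probability tending to one, and
\begin{equation}\label{eqn:form}
  T_n(c_n)=\frac a{\bar y}\,\bfDelta^\T\bfA^{-1}\bfDelta
  \to_D\bfxi^\T\bfA^{-1}\bfxi.
\end{equation}

Finally, $(\bfA\bfv)_j=2v_j-v_{j-1}-v_{j+1}$, where $v_0:=v_k:=0$, and
\[
  2\sin(j\alpha)-\sin((j-1)\alpha)-\sin((j+1)\alpha)
  =4\sin^2(\alpha/2)\,\sin(j\alpha).
\]
Taking $\alpha=i\pi/k$, $1\le i\le k-1$, we see that the $k-1$ distinct
numbers $1/\lambda_i$ are the eigenvalues of the symmetric matrix $\bfA$. The
law of $\bfxi$ is invariant under orthogonal maps, so the limit in
\eqref{eqn:form} is distributed as $Q_k$.
\end{proof}

The hypotheses entered only through \eqref{eqn:means}. For a GPC this relation
holds without remainder whenever $c_n\le u_0$ and $nc_n\to\infty$, so even a
fixed threshold is admissible in that case.

For the same reason, the law of $W$ may change with $n$. We say that
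\eqref{eqn:tail} holds \emph{uniformly} if $K$, $u_0$ and $\delta$ do not
depend on $n$, while $\theta=\theta_n\ge1$ is bounded. We may also count in a
subsample. Given a nonrandom set $M(n)\subset\{1,\dots,n\}$ with $m_n$
elements, put
\[
  N(u):=\#\bigl\{i\in M(n):\,W^{(i)}>1-u\bigr\}.
\]
The conditions on the threshold then become
\begin{equation}\label{eqn:rates}
  c_n\to0,\qquad m_nc_n\to\infty,\qquad m_nc_n^{1+2\delta}\to0.
\end{equation}
If $K=0$, the last of them is not needed anywhere below.

\begin{cor}\label{cor:stable}
For each $n$, let $W^{(1)},\dots,W^{(n)}$ be independent copies of a random
variable $W$. Assume that \eqref{eqn:tail} holds uniformly and that
\eqref{eqn:rates} is satisfied. If
\[
  \hat n_j=N(c_n/j)+o_P\bigl((m_nc_n)^{1/2}\bigr),\qquad 1\le j\le k,
\]
then the statistic \eqref{eqn:T}, computed from $\hat n_1,\dots,\hat n_k$,
converges in distribution to $Q_k$.
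\end{cor}

\begin{proof}
Relation \eqref{eqn:means} holds with $m_n$ in place of $n$ and
$a=\theta_nm_nc_n$, so the preceding proof applies to the counts $N(c_n/j)$.
Passing to $\hat n_j$ changes $\bfDelta$ and $\bar y/a$ in \eqref{eqn:form} by
$o_P(1)$.
\end{proof}

\subsection{The case of unknown margins}\label{sec:unknown}

Let $\bfX^{(1)},\dots,\bfX^{(n)}$ be independent copies of a random vector
with copula $C$ and continuous margins $F_1,\dots,F_d$. Denote by
$X_{1:n,r}\le\dots\le X_{n:n,r}$ the order statistics of the $r$-th
components. The thresholds are now estimated from the whole sample, and the
exceedances are counted in $M(n)$:
\begin{equation}\label{eqn:nhat}
  \hat n_j:=\#\bigl\{i\in M(n):\,
  X_r^{(i)}>X_{\lceil n(1-c_n/j)\rceil:n,r}\text{ for some }r\le d\bigr\}.
\end{equation}
We write $\hat T_n(c_n)$ for the statistic \eqref{eqn:T} computed from these
counts.

Fix $j$, and put $U_r^{(i)}:=F_r\bigl(X_r^{(i)}\bigr)$,
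$W^{(i)}:=\max_rU_r^{(i)}$ and
\[
  \hat u_r:=1-F_r\bigl(X_{\lceil n(1-c_n/j)\rceil:n,r}\bigr).
\]
Each $\hat u_r$ is distributed as the $(\lfloor nc_n/j\rfloor+1)$-th smallest
of $n$ independent uniform variables. In particular, $1-\hat u_r$ almost surely
avoids the countably many levels at which $F_r$ is flat, and then the
inequality in \eqref{eqn:nhat} is equivalent to $U_r^{(i)}>1-\hat u_r$.
Replacing all $d$ thresholds by the highest or by the lowest one, we obtain
\begin{equation}\label{eqn:sandwich}
  \min_{r\le d}N(\hat u_r)\le\hat n_j\le\max_{r\le d}N(\hat u_r)
  \qquad\text{almost surely}.
\end{equation}

The next lemma takes over the role of Lemmas 4.3, 5.2 and 6.2 of \citet{AF13}.
As they do, we enclose the random thresholds in a deterministic window. But we
discard the exceptional event before taking expectations. Its probability then
only has to tend to zero, and a second moment is enough.

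\begin{lemma}\label{lem:window}
Assume that \eqref{eqn:tail} holds uniformly, that \eqref{eqn:rates} is
satisfied, and that $\rho_n:=d_nm_n/n\to0$. Fix $j\le k$ and put $u:=c_n/j$.
Let each of $\hat u_1,\dots,\hat u_{d_n}$ be distributed as the $\ell$-th
smallest of $n$ independent uniform variables on $(0,1)$, where
$\ell:=\lfloor nu\rfloor+1$. They may depend on each other and on the
$W^{(i)}$ in any way. Then
\[
  \max_{r\le d_n}\abs{N(\hat u_r)-N(u)}=o_P\bigl((m_nc_n)^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
The beta variable $\hat u_r$ has mean $\ell/(n+1)$, which is within $1/n$ of
$u$, and variance at most $\ell/n^2$. Hence
$E\bigl((\hat u_r-u)^2\bigr)\le3c_n/n$ as soon as $nc_n\ge1$. With
$\eps:=\rho_n^{1/4}(c_n/m_n)^{1/2}=o(c_n)$, Chebyshev's inequality yields
\[
  P\Bigl(\max_{r\le d_n}\abs{\hat u_r-u}>\eps\Bigr)
  \le\frac{3d_nc_n}{n\eps^2}=3\rho_n^{1/2}\to0.
\]
Outside this event the maximum in the assertion is at most
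$N(u+\eps)-N(u-\eps)$, because $N$ is nondecreasing. For large $n$,
\eqref{eqn:tail} gives
\[
  E\bigl(N(u+\eps)-N(u-\eps)\bigr)
  \le2\theta_nm_n\eps+2Km_n(2c_n)^{1+\delta}
  =o\bigl((m_nc_n)^{1/2}\bigr),
\]
and Markov's inequality finishes the proof.
\end{proof}

Combining \eqref{eqn:sandwich}, Lemma~\ref{lem:window} with $d_n=d$, and
Corollary~\ref{cor:stable} proves the following result. It is Theorem 4.4 of
\citet{AF13}, with their condition $m_n\log(m_n)/n\to0$ weakened to
$m_n/n\to0$.

\begin{theorem}\label{thm:margins}
Let the margins be continuous and let $C$ satisfy \eqref{eqn:dn}. If
\eqref{eqn:rates} holds and $m_n/n\to0$, then $\hat T_n(c_n)\to_DQ_k$.
\end{theorem}

\section{Testing with complete sample paths}\label{sec:paths}

Now let $\bfU=(U_t)_{t\in[0,1]}$ be a \emph{copula process}, that is, a process
with continuous paths and uniform margins. Let $E^-[0,1]$ be the set of
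bounded nonpositive functions on $[0,1]$ with finitely many discontinuities.
The process lies in the $\delta$-neighborhood of a generalized Pareto copula
process if, for each $f\in E^-[0,1]$,
\begin{equation}\label{eqn:dn_process}
  P\bigl(U_t\le1+uf(t),\ t\in[0,1]\bigr)=1-u\norm f_D+O(u^{1+\delta}),
  \qquad u\downarrow0.
\end{equation}
Here $\norm f_D=E\bigl(\sup_t\abs{f(t)}Z_t\bigr)$ for a bounded, nonnegative
and continuous process $(Z_t)_{t\in[0,1]}$ with $E(Z_t)=1$. The choice $f=-1$
shows that $W:=\max_tU_t$ satisfies \eqref{eqn:tail} with
$\theta=E(\max_tZ_t)$.

\subsection{Observing the copula process itself}

Among $n$ independent copies of $\bfU$, let $n_j(c)$ count those that spend a
positive time above $1-c/j$, and define $T_n(c)$ by \eqref{eqn:T}. By
continuity, these are the paths with $W^{(i)}>1-c/j$.
Corollary~\ref{cor:stable} with $m_n=n$ thus gives Theorem 5.1 of
\citet{AF13}.

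\begin{theorem}
Under \eqref{eqn:dn_process}, and with $c_n$ as in Theorem~\ref{thm:main}, we
have $T_n(c_n)\to_DQ_k$.
\end{theorem}

\subsection{The case of a common unknown margin}

Let $\bfX^{(1)},\dots,\bfX^{(n)}$ be independent copies of a continuous
process $\bfX$, all of whose margins equal the continuous df $F$. With
$X_{1:n}\le\dots\le X_{n:n}$ the ordered values at $t=0$, compute
$\hat T_n(c_n)$ from
\[
  \hat n_j:=\#\Bigl\{i\in M(n):\,
  \max_tX_t^{(i)}>X_{\lceil n(1-c_n/j)\rceil:n}\Bigr\}.
\]
The next result is Theorem 5.3 of \citet{AF13}, again without the logarithm.

\begin{theorem}
Let $(F(X_t))_{t\in[0,1]}$ satisfy \eqref{eqn:dn_process}. If
\eqref{eqn:rates} holds and $m_n/n\to0$, then $\hat T_n(c_n)\to_DQ_k$.
\end{theorem}

\begin{proof}
Put $W^{(i)}:=F\bigl(\max_tX_t^{(i)}\bigr)=\max_tF\bigl(X_t^{(i)}\bigr)$ and
$\hat u_1:=1-F\bigl(X_{\lceil n(1-c_n/j)\rceil:n}\bigr)$. Almost surely $F$ is
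not flat at the level $1-\hat u_1$, and then $\hat n_j=N(\hat u_1)$. Apply
Lemma~\ref{lem:window} with $d_n=1$, and Corollary~\ref{cor:stable}.
\end{proof}

\section{Testing on a grid}\label{sec:grid}

Suppose finally that $n$ independent copies of a process are recorded only at
$d_n$ nonrandom points $t_1,\dots,t_{d_n}\in[0,1]$, which may change with $n$.
The statistics $T_n$ and $\hat T_n$ are those of Section~\ref{sec:vectors},
applied to the resulting vectors in $\R^{d_n}$.

\begin{theorem}\label{thm:grid}
Let the copula process $\bfU$ satisfy \eqref{eqn:dn_process} uniformly for
$f\in E^-[0,1]$ with $\norm f_\infty\le1$.
\begin{enumerate}
\item[(i)] If $\bfU$ is observed and $c_n$ is as in Theorem~\ref{thm:main},
then $T_n(c_n)\to_DQ_k$.
\item[(ii)] Suppose that we observe a process $\bfX$ with continuous margins
$F_t$ and $F_t(X_t)=U_t$. If \eqref{eqn:rates} holds and $d_nm_n/n\to0$, then
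$\hat T_n(c_n)\to_DQ_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ equal $-1$ on the grid and $0$ elsewhere. Almost surely $U_t\le1$ for
all $t$, so \eqref{eqn:dn_process} says that $W:=\max_rU_{t_r}$ satisfies
\eqref{eqn:tail} uniformly, with
\[
  1\le\theta_n=E\Bigl(\max_rZ_{t_r}\Bigr)\le E\Bigl(\max_tZ_t\Bigr).
\]
Corollary~\ref{cor:stable} gives (i). Together with \eqref{eqn:sandwich} and
Lemma~\ref{lem:window}, it gives (ii).
\end{proof}

\begin{rem}
Part (i) contains Theorem 6.1 of \citet{AF13}; the mesh of the grid need not
tend to zero. Their Theorem 6.3 is deduced from their Lemma 6.2, which assumes
$d_n^2/(m_nc_n)\to0$ and $m_n^2\log(m_n)c_n/n\to0$. These assumptions imply
\[
  \frac{d_nm_n}n=\frac{d_n}{m_nc_n}\cdot\frac{m_n^2c_n}n\to0,
\]
and their condition $m_nc_n^{1+\delta}\to0$ implies the last one in
\eqref{eqn:rates}. So (ii) applies. The bound on $d_n$ is not repeated in the
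statement of their Theorem 6.3. We read it as one of the hypotheses, since
their proof uses it, and make no claim about estimated margins on grids of
unrestricted size.
\end{rem}

\end{document}
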